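# Finite-State Skeletonizable Regression with Smoothness Penalties and Equality Constraints: Exact Solution in Expected Polynomial Time from Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract—** Exact algorithms for locally monotonic, piecewise monotonic, runlength constrained, and oligomodal regression rely on each fitted level being a local mean or median. A roughness penalty or an equality constraint destroys this property. We show that dynamic programming still solves the least squares problem exactly, in expected polynomial time, when the input is an arbitrary signal plus white Gaussian noise. This holds for every closed finite-state constraint on the signs of differences of a fixed order, combined with a quadratic penalty of fixed bandwidth and a fixed number of linear equalities with integer coefficients. The bound is polynomial in the length, the number of states, the magnitudes of the coefficients, and the signal-to-noise ratio. For first differences and no equalities, it is cubic in the length up to a logarithmic factor, whatever the penalty weight. Without noise, and with that weight part of the input, all four regressions named above are weakly NP-hard.

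**Index Terms—** Dynamic programming, equality constraints, locally monotonic, nonlinear filtering, oligomodal, regression under order constraints, roughness penalty, smoothed analysis.

## I. INTRODUCTION

The regression problems considered here take a vector $y\in\mathbb R^N$ and ask for $x$ to

$$\text{minimize: } J(x)=\|y-x\|^2+\|Bx\|^2\qquad\text{subject to: } x\in\Phi,\quad Ex=e. \tag{1}$$

The norm is Euclidean. Each row of $B$ is supported on $k+1$ consecutive samples. The usual choice is $B=\sqrt\lambda\,\Delta^k$, where $(\Delta x)_n=x_{n+1}-x_n$. The matrix $E$ has $r\ge0$ rows and integer entries, and may fix the area, some moments, or the end values of the fit.

The set $\Phi$ describes shape. Following Sidiropoulos and Bro [1], we call $\Phi$ *skeletonizable* if membership depends only on the *sign skeleton* $\operatorname{sign}(\Delta x)$ of Restrepo and Bovik [2]. We also allow the skeleton $\operatorname{sign}(\Delta^jx)$ of any order $1\le j\le k$.

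*Definition 1:* The set $\Phi$ is a *closed finite-state constraint* if it consists of the vectors whose skeletons are accepted by a nondeterministic finite automaton over $\{-1,0,1\}$ in which every transition labeled $\pm1$ has a parallel transition labeled $0$. The state set $Q$ may grow with $N$.

If the set defined by an automaton is topologically closed, adding the parallel transitions does not change it.

When $j=1$ and $B$ and $E$ are absent, each constant piece of an optimal fit is the best constant for its own samples. Under least absolute error, the levels may therefore be chosen among the input values, which reduces the regression to a finite problem [1]. The authors of [1] close by asking for extensions to smoothness and equality constraints. These are of a different nature. Each level now depends on the whole skeleton, and the problem no longer splits at breakpoints.

This paper gives these extensions for least squares (LS) regression. Say that the input is *noisy* if

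$$y=x^0+\sigma w, \tag{2}$$

where $w$ is standard Gaussian, $\sigma>0$, and $x^0$ is arbitrary. In particular, $x^0$ need not be smooth or belong to $\Phi$. We prove three results.

- For fixed $k$ and $r$, one dynamic programming (DP) algorithm solves (1) exactly for every closed finite-state constraint. On noisy input, its expected cost is polynomial in the dimensions, $|Q|$, the magnitudes of the entries of $B$ and $E$, $\|x^0\|_\infty/\sigma$, and $\|e\|_\infty/\sigma$ (Theorem 2).
- For $j=1$, the penalty $\lambda\|\Delta x\|^2$, no equalities, and automata of bounded in-degree, the expected cost is $O\big(|Q|N^3(\|x^0\|_\infty/\sigma+\sqrt{\log N})\big)$, uniformly in $\lambda$ (Theorem 3).
- For arbitrary rational $y$ and $\lambda$, this first-difference problem is weakly NP-hard under each of four constraints studied in [1] (Theorem 4).

The algorithms are correct on every input, and the noise is used only to bound their cost. Cost means the number of real arithmetic operations and comparisons, with square roots allowed in Section IV.

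### A. Organization

Section II shows that few skeletons can be optimal as the boundary conditions of a noisy regression vary. Section III reviews earlier approaches and derives the general algorithm. Section IV treats the first-difference penalty, Section V the worst case, and Section VI concludes.

## II. AN ISOLATION RESULT FOR SKELETONIZABLE LS REGRESSIONS

Call a random vector $b\in\mathbb R^n$ *$L$-diffuse* if, for every index set $S$, the conditional density of $b_S$ given the other coordinates is at most $L^{|S|}$. Subvectors of an $L$-diffuse vector are $L$-diffuse.

Throughout this section, $L\ge\max(n,5)$, $b$ is $L$-diffuse, and $p$ is a positive integer. *Every count that depends on $b$ is set to zero when $\|b\|_\infty>L$.* We write $[Z]_p=(\mathbb E Z^p)^{1/p}$. Cubes are closed and parallel to the axes.

The first lemma is a version of Pajor's lemma, and the splitting argument is that of [3]. For $\mathcal A\subset\mathbb Z^n$, call a pair $(S,m)$ with $m\in\mathbb Z^S$ *shattered* if, for every $S'\subseteq S$, some $a\in\mathcal A$ has $a_i\ge m_i$ on $S'$ and $a_i<m_i$ on $S\setminus S'$.

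**Lemma 1:** A finite nonempty set $\mathcal A$ shatters at least $|\mathcal A|$ pairs.

*Proof:* A singleton shatters the empty pair. Otherwise, split $\mathcal A$ into two nonempty parts according to whether $a_i\ge m_i$, for suitable $i$ and $m_i$.

A pair that involves $i$ has threshold above $m_i$ if the upper part shatters it, and below $m_i$ if the lower part does. Hence a pair shattered by both parts avoids $i$. Adjoining $(i,m_i)$ to it gives a pair shattered by $\mathcal A$ and by neither part. The count for $\mathcal A$ is thus at least the sum of the counts for the parts, and induction applies. ∎

Let $\mathcal D\subseteq[-L,L]^n$, and let $c:\mathcal D\to\mathbb R$ be bounded. Both are deterministic. We take them to be semialgebraic, only to ensure measurability. Let $\mathcal N_\epsilon(b)$ be the set of points of $\mathcal D$ at which $c(z)-b\cdot z$ is within $\epsilon$ of its infimum.

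**Lemma 2:** Let $\epsilon=L^{-8(p+1)}$, and let $Z$ be the least number of cubes of side $1/L$ that cover $\mathcal N_\epsilon(b)$. Then $[Z]_p\le3$.

*Proof:* Draw $u$ uniformly from $[0,1/L)^n$, independently of $b$. Let $\mathcal A$ be the set of vectors $(\lfloor L(z_i-u_i)\rfloor)_i$ with $z\in\mathcal N_\epsilon(b)$. Then $Z\le|\mathcal A|$.

Fix $(S,m)$, put $h=u_S+m/L$, and condition on the coordinates of $b$ outside $S$. Let $\Omega$ be the set of values of $(b_S,h)$ for which $\|b\|_\infty\le L$ and $(S,m)$ is shattered.

Take $(b_S,h)$ and $(b'_S,h')$ in $\Omega$, and let $\beta=b'-b$, which is supported on $S$. By shattering, there are $z\in\mathcal N_\epsilon(b)$ and $z'\in\mathcal N_\epsilon(b')$ with
$$\beta_i(z_i-h_i)\ge0\quad\text{and}\quad\beta_i(z'_i-h'_i)\le0\qquad(i\in S).$$
Adding the two inequalities of near-optimality gives $\beta\cdot(z'-z)\ge-2\epsilon$. Therefore,
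$$\beta_S\cdot(h'-h)\ge-2\epsilon .$$

We now use Minty's change of variables [4]. If $b_S+h=b'_S+h'$, the last inequality reads $\|\beta\|^2\le2\epsilon$. So for each value of $b_S+h$, the vector $b_S$ is confined to a cube of side $\sqrt{2\epsilon}$. The sum $b_S+h$ ranges over a cube of side at most $3L$. Hence $\Omega$ has volume at most $(3L\sqrt{2\epsilon})^{|S|}$.

The density of $(b_S,h)$ is at most $L^{2|S|}$. The probability of $\Omega$ is therefore at most $(5L^3\sqrt\epsilon)^{|S|}\le L^{-4p|S|}$. In a shattered pair, each $m_i$ takes one of at most $2L^2+3\le L^3$ values. By Lemma 1 and Minkowski's inequality,
$$[Z]_p\le\sum_S L^{3|S|}L^{-4|S|}=(1+1/L)^n\le3 .\qquad∎$$

Lemma 2 does not yet bound the number of sign patterns, because one small cube may contain exponentially many. Stationarity removes them. Let $g:\mathbb R^n\to\mathbb R^n$ be a deterministic affine map that is $L$-Lipschitz in the maximum norm. Call $z$ *$\epsilon$-critical* if $z\in\mathcal N_\epsilon(b)$ and
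$$|b_i-g_i(z)|\le\epsilon\quad\text{whenever } z_i\ne0 .$$

**Lemma 3:** Put $L_1=L^{4p+3}$, $L_2=L_1^{17}$, and $\epsilon=L_2^{-8(2p+1)}$. The number $X$ of sign patterns of $\epsilon$-critical points satisfies $[X]_p\le27$.

*Proof:* By Lemma 2 with $L_2$ and $2p$, the set $\mathcal N_\epsilon(b)$ is covered by $Z$ cubes of side $1/L_2$, where $[Z]_{2p}\le3$. Let
$$T(z)=\{i:0<|z_i|\le1/L_2\}.$$
For $i\notin T(z)$, a cube containing $z$ determines the sign of $z_i$. Indeed, $z_i=0$ if the $i$th side contains zero, and otherwise $z_i$ has the sign of that side. Hence $X\le ZY$, where
$$Y=\sum_T2^{|T|}\,\mathbf 1(\mathcal E_T)$$
and $\mathcal E_T$ is the event that $\|b\|_\infty\le L$ and $T=T(z)$ for some $\epsilon$-critical $z$.

Fix $T$, and let $\mathcal D_T=\{z\in\mathcal D:\|z_T\|_\infty\le1/L_2\}$. Let $\mathcal N^T$ be the set of points of $\mathcal D_T$ at which $c(z)-b_{T^c}\cdot z_{T^c}$ is within $L_1^{-16}$ of its infimum on $\mathcal D_T$. *This set does not depend on $b_T$.* It contains every witness of $\mathcal E_T$, because $|b_T\cdot z_T|\le L^2/L_2$ on $\mathcal D_T$ and $\epsilon+2L^2/L_2\le L_1^{-16}$.

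Apply Lemma 2, with $L_1$ and the first moment, in the coordinates $T^c$ to the infimum of $c$ over $z_T$. The remaining coordinates vary by at most $2/L_2\le1/L_1$. So $\mathcal N^T$ is covered by $Z_T$ cubes of side $1/L_1$, where $Z_T$ depends only on $b_{T^c}$ and $\mathbb EZ_T\le3$.

Given $b_{T^c}$, criticality forces $b_T$ into one of $Z_T$ cubes of side $L/L_1+2\epsilon\le2L/L_1$. Thus
$$\Pr(\mathcal E_T)\le3(2L^2/L_1)^{|T|}\le3L^{-4p|T|}.$$
Minkowski's inequality gives $[Y]_{2p}\le3(1+2L^{-2})^n\le9$. Finally, $[X]_p\le[Z]_{2p}[Y]_{2p}\le27$. ∎

We need a sensitivity theorem of Cook, Gerards, Schrijver, and Tardos [5]. Let $C$ be an integer matrix with $n$ columns whose subdeterminants are at most $\Theta$ in magnitude. If $Cz'\le a'$ and the system $Cz\le a$ is feasible, then this system has a solution $z''$ with
$$\|z''-z'\|_\infty\le n\Theta\|a-a'\|_\infty . \tag{3}$$

**Theorem 1:** Let $\mathcal K\subseteq\mathbb R^n$ be a closed set in which membership depends only on $\operatorname{sign}(z)$. Let $H$ be symmetric, let $A$ be an integer matrix with $\kappa$ rows, and let all their entries be at most $L$ in magnitude. Put $f(z)=\frac12z^THz-b\cdot z$.

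Let $X$ be the number of sign patterns of points $z\in\mathcal K\cap[-L,L]^n$ that minimize $f$ over $\{z'\in\mathcal K:Az'=Az\}$. Then $[X]_p\le L^{O(1)}$, where the exponent depends only on $\kappa$ and $p$.

*Proof:* The subdeterminants of $A$ are at most $\Theta=\kappa!\,L^\kappa$. Let $z$ be one of the points counted, with sign pattern $s$ and support $S$. We attach two objects to it.

First, small moves supported on $S$ and lying in $\ker A$ preserve feasibility. Hence $(Hz-b)_S=(A^T\pi)_S$ for some $\pi\in\mathbb R^\kappa$. By Cramer's rule, we may take $\|\pi\|_\infty\le2\kappa\Theta L^3$.

Second, by Carathéodory's theorem for cones, $Az$ is a nonnegative combination of the signed columns $s_iA_i$, $i\in I$, for some $I\subseteq S$ with $|I|\le\kappa$.

Let $\eta$ be a negative power of $L$, to be fixed below. Round $Az$ and $\pi$ to the nearest points $\zeta^\circ$ and $\pi^\circ$ of $\eta\mathbb Z^\kappa$, and call $(I,s_I,\zeta^\circ,\pi^\circ)$ the *class* of $z$. Classes range over a deterministic set of size $L^{O(1)}\eta^{-2\kappa}$. For each class, define
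$$\mathcal D=\{z'\in\mathcal K\cap[-L,L]^n:\ \operatorname{sign}(z'_I)=s_I,\ \|Az'-\zeta^\circ\|_\infty\le\eta\},$$
$$c(z')=\tfrac12z'^THz',\qquad g(z')=Hz'-A^T\pi^\circ .$$

We claim that every $z$ in the class is $L^{O(1)}\eta$-critical for these data. Clearly $z\in\mathcal D$, and $|b_i-g_i(z)|\le\kappa L\eta$ on $S$.

For near-optimality, take any $z'\in\mathcal D$. The closure of the set of vectors with the signs of $z'$ is a cone contained in $\mathcal K$. Since $\operatorname{sign}(z'_I)=s_I$, this cone contains a point that $A$ maps to $Az$. Adjoining signed unit rows to the rows of $A$ and $-A$ keeps all subdeterminants at most $\Theta$. By (3), the cone contains a point $z''$ with $Az''=Az$ and $\|z''-z'\|_\infty\le2n\Theta\eta$. Consequently,
$$f(z)\le f(z'')\le f(z')+L^{O(1)}\eta ,$$
which proves the claim.

The map $g$ is $L^2$-Lipschitz. Choose $\eta=L^{-O(1)}$ small enough for Lemma 3 to apply with $L^2$ in place of $L$, and sum over the classes. ∎

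Note that Theorem 1 needs no automaton. It holds for every closed skeletonizable constraint.

## III. SMOOTH AND EQUALITY-CONSTRAINED REGRESSION IN $\mathbb R^N$

### A. Background

The following constraints from [1] have $j=1$.

- *Locally monotonic of degree $\alpha$:* every $\alpha$ consecutive samples are monotone. The automaton has a rising state and a falling state, joined in each direction by a chain of $\alpha-2$ zeros.
- *Piecewise monotonic of degree $\alpha$:* $x$ is a concatenation of monotone pieces, each of at least $\alpha-1$ samples. One counting chain is used for each trend.
- *Runlength constrained:* $x$ consists of constant pieces, each of at least $M$ samples. One chain of zeros suffices.
- *Oligomodal:* $x$ has at most $P$ peaks, a plateau counting once. There are $2P$ states in a line, alternately rising and falling. We say "at most" so that the set is closed.

These automata have $O(\alpha)$, $O(\alpha)$, $O(M)$, and $O(P)$ states, and bounded in-degree. Taking $j=2$ covers fits with a bounded number of inflections, as well as continuous piecewise linear fits with a budget of knots at sample points.

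### B. Previous Approaches

- *No coupling between pieces.* Demetriou and Powell [6] solved the LS problem with a bounded number of monotone sections. The algorithms of [1] solve the four problems above under least absolute error in time cubic in $N$. Neither work has a roughness penalty.
- *Smooth monotone and unimodal fits.* Efficient algorithms are known for monotone regression with a quadratic penalty [7] and for Lipschitz unimodal regression [8]. Multimodal spline models have been assembled from unimodal ones [9]. For $P$ peaks, enumerating the turning points takes $N^{O(P)}$ convex programs.
- *Functional pruning.* DP on piecewise quadratic value functions is used for changepoint models with graph constraints [10], changes in slope [11], and random-walk drift [12]. Our algorithms belong to this family, and the recursion is not new. What we add is the complexity guarantee.
- *Quadratic programs with indicator variables.* These admit an approximation scheme for banded matrices under conditioning assumptions [13], and an exact algorithm for tree-structured matrices [14].
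- *Smoothed analysis.* Beier and Vöcking [15] and Röglin and Teng [16] showed that random perturbations leave few undominated or nearly optimal solutions in binary optimization. Section II follows their philosophy. Their solutions are lattice points, whereas here two competing skeletons may give arbitrarily close fits.

We know of no earlier polynomial bound, in the worst case or in expectation, for the exact solution of (1) with a quadratic roughness penalty under any of the four constraints, when $P$ is unrestricted.

### C. The Algorithm

Assume $N>k$. For $k\le t\le N$ and $x\in\mathbb R^t$, let $J_t(x)$ be the sum of those squared terms of $J$ that involve only the first $t$ samples. Let $\Phi_t^q$ be the set of $x\in\mathbb R^t$ whose skeleton can lead the automaton to state $q$. This set is closed.

Let $A_tx\in\mathbb R^{k+r}$ consist of the last $k$ samples of $x$ and the partial sums $\sum_{n\le t}E_{in}x_n$, $1\le i\le r$. The prefix problem is

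$$\text{minimize: } J_t(x)\qquad\text{subject to: } x\in\Phi_t^q,\quad A_tx=\zeta . \tag{4}$$

We first need a cutoff $U$ on the optimal cost. Let $\Lambda_0\ge2$ bound $N$, the number of rows of $B$, and the magnitudes of the entries of $B$ and $E$. Let $D$ be the $j$th power of the square matrix that maps $x$ to $(x_1,x_2-x_1,x_3-x_2,\dots)$. The entries of $Dx$ after the first $j$ form $\Delta^jx$. Also, $\|D\|\le2^j$, and $D^{-1}$ has integer entries at most $N^j$.

Suppose that $x$ is feasible for (1). By Carathéodory's theorem, the closed sign cone of $Dx$ contains a solution of $ED^{-1}z=e$ supported on linearly independent columns. By Cramer's rule, its entries are at most $\Lambda_0^{O(1)}\|e\|_\infty$. Hence the optimal cost is at most
$$U=2\|y\|^2+\Lambda_0^{c_0}\|e\|_\infty^2 ,$$
where $c_0$ depends only on $k$ and $r$.

For a skeleton $s$, let $x^s(\zeta)$ minimize $J_t$ subject to $A_tx=\zeta$ and to $(\Delta^jx)_n=0$ wherever $s_n=0$. It is defined on a subspace of values of $\zeta$, is affine there, and is found by linear algebra. Call $s$ *valid at $\zeta$* if $x^s(\zeta)$ exists, has skeleton $s$, and has cost at most $U$.

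The algorithm builds a list $\mathcal L_t^q$ of skeletons for each $t$ and $q$.

1. *Extend.* For $t=k$, the candidates are all skeletons leading to $q$. For $t>k$, they are the words $sa$, where $s\in\mathcal L_{t-1}^{q'}$ and $(q',a,q)$ is a transition.
2. *Prune.* Keep a candidate if, at some $\zeta$, it is valid and no valid candidate has smaller cost.
3. *Finish.* For each accepting $q$ and each $s\in\mathcal L_N^q$, minimize $J$ subject to $Ex=e$ and the zeros of $s$. Return the best minimizer that lies in $\Phi$. If there is none, report infeasibility.

With $m$ candidates, Step 2 depends only on the signs of $O(mN+m^2)$ polynomials of degree at most two in $k+r$ variables. For fixed degree and dimension, all realizable sign vectors of a family of polynomials can be listed in polynomially many arithmetic operations [17]. Step 2 therefore costs $(mN)^{O(1)}$.

**Proposition 1:** The list $\mathcal L_t^q$ consists exactly of the skeletons of the minimizers of (4) with cost at most $U$, as $\zeta$ varies. The algorithm solves (1).

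*Proof:* We use induction on $t$. Let $x$ be such a minimizer, with skeleton $s$. It is a local minimizer of the strictly convex function $J_t$ on the affine space defining $x^s(\zeta)$. Thus $x=x^s(\zeta)$, and $s$ is valid at $\zeta$.

If $t>k$, let $q'$ precede $q$ on a run for $s$, and let $x'$ be $x$ without its last sample. Replace $x'$ by another element of $\Phi_{t-1}^{q'}$ with the same image under $A_{t-1}$. This preserves the last sign, the vector $\zeta$, and $J_t-J_{t-1}$. So $x'$ solves its own prefix problem, with cost at most $U$. Hence $s$ is a candidate, and it is kept.

Conversely, suppose that a candidate is kept because of $\zeta$. Then (4) is feasible with cost at most $U$. By closedness and coercivity it has a minimizer, whose skeleton is a valid candidate by the above. The kept candidate costs no more, so it is also a minimizer.

Finally, an optimum of (1) solves (4) for $t=N$, an accepting $q$, and its own $\zeta$. Step 3 recovers it from its skeleton, again by strict convexity. ∎

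### D. Complexity

**Theorem 2:** Fix $k$ and $r$. Let $\Phi$ be a closed finite-state constraint of order $j\le k$, let $B$ and $E$ be as in (1), and let $y$ be as in (2). Put
$$\Lambda=\max\big(\Lambda_0,\ |Q|,\ \|x^0\|_\infty/\sigma,\ \|e\|_\infty/\sigma\big).$$
The algorithm solves (1) exactly, at an expected cost of $\Lambda^{O(1)}$. The exponent depends only on $k$ and $r$. Every fixed moment of the cost is also polynomial in $\Lambda$.

*Proof:* The cost is polynomial in $\Lambda$ and the total length of the lists. It therefore suffices to bound $\mathbb E|\mathcal L_t^q|^p$ for each fixed $p$. Scaling $y$ and $e$ together leaves the lists unchanged, so take $\sigma=1$.

Substitute $z=Dx$ in (4), with $D$ of order $t$. Let $B_t$ consist of the rows of $B$ used in $J_t$. Up to a constant, $J_t/2$ becomes the function $f$ of Theorem 1, with
$$H=D^{-T}(I+B_t^TB_t)D^{-1},\qquad b=D^{-T}(y_1,\dots,y_t)^T,$$
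$$A=A_tD^{-1},\qquad \mathcal K=D\Phi_t^q .$$
The vector $b$ is Gaussian with precision matrix $DD^T$, whose norm is at most $4^j$. Conditional precision matrices are principal submatrices of this one, so $b$ is $2^j$-diffuse.

For $i\ge0$, let $\mathcal G_i$ be the event $\|y\|_\infty\le2^{i+1}\Lambda$. On $\mathcal G_i$, the entries of $H$, $A$, $b$, and of every $z$ of cost at most $U$ are bounded by $2^i\Lambda^{O(1)}$. Proposition 1 and Theorem 1 give
$$\big[\,|\mathcal L_t^q|\,\mathbf 1(\mathcal G_i)\big]_{2p}\le(2^i\Lambda)^{O(1)}.$$
For $i\ge1$, the event $\mathcal G_{i-1}$ fails with probability at most $2N\exp(-(2^i-1)^2\Lambda^2/2)$. Apply the Cauchy–Schwarz inequality on each $\mathcal G_i\setminus\mathcal G_{i-1}$ and sum over $i$. The result is $\mathbb E|\mathcal L_t^q|^p\le\Lambda^{O(1)}$. ∎

The exponent obtained in this way is very large. In the basic case, a different argument gives a small one.

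## IV. REGRESSION WITH A FIRST-DIFFERENCE PENALTY

Let $j=1$ and $\lambda\ge0$, and consider

$$\text{minimize: } \|y-x\|^2+\lambda\|\Delta x\|^2\qquad\text{subject to: } x\in\Phi . \tag{5}$$

### A. The Algorithm

Let $F_t^q(v)$ be the least value of $J_t$ over $x\in\Phi_t^q$ with $x_t=v$. It is either identically infinite, or continuous and piecewise quadratic. For initial states, $F_1^q(v)=(y_1-v)^2$, and thereafter

$$F_{t+1}^q(v)=(y_{t+1}-v)^2+\min_{(q',a,q)}\ \min_{u:\ \operatorname{sign}(v-u)\in\{a,0\}}\big[F_t^{q'}(u)+\lambda(v-u)^2\big]. \tag{6}$$

Clipping a vector to $[\min y,\max y]$ can only replace signs by zeros, and does not increase the cost. We therefore restrict $u$ and $v$ to this interval. Each function is stored as a list of maximal quadratic pieces.

The inner minimum in (6) takes time linear in the number of pieces, much as in [12]. To see this, let $a=1$, and let $f_i(v)$ be the minimum over those $u\le v$ that lie in the $i$th piece. Each $f_i$ has $O(1)$ pieces. For $v<v'$, the increment $(v'-u)^2-(v-u)^2$ decreases with $u$. Hence, for $i<i'$, the difference $f_i-f_{i'}$ is nondecreasing on the domain of $f_{i'}$. The $f_i$ thus appear in order on their lower envelope, and one pass with a stack computes it. The case $a=-1$ is symmetric.

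If the in-degree is bounded, the outer minimum is a linear-time merge. Including backtracking, the cost is at most a constant times the total number of pieces read, summed over times and transitions.

### B. Complexity

**Theorem 3:** Let $\Phi$ be a closed finite-state constraint with $j=1$. Let $y$ be as in (2), and put $R=\|x^0\|_\infty$. For every $\lambda\ge0$, each $F_t^q$ has $O\big(N^2(R/\sigma+\sqrt{\log N})\big)$ pieces on $[\min y,\max y]$ in expectation. If the automaton has bounded in-degree, (5) is solved exactly at an expected cost of
$$O\big(|Q|\,N^3(R/\sigma+\sqrt{\log N})\big).$$

*Proof:* Let $t\ge2$ and $d=\Delta x\in\mathbb R^{t-1}$. For $n<t$, write $x_n=v-(Td)_n$, where $(Td)_n=\sum_{m\ge n}d_m$. Then
$$J_t=\sum_{n\le t}(v-y_n)^2+d^THd-2(b+vg)\cdot d,$$
where $H=T^TT+\lambda I$, $g=T^T\mathbf 1$, and $b_m=-(y_1+\dots+y_m)$. Given the other coordinates, $b_m$ is Gaussian with variance at least $\sigma^2/2$. Its conditional density is thus at most $1/\sigma$.

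For $\beta\in\mathbb R^{t-1}$, let $s(\beta)$ be the lexicographically first sign pattern of a minimizer of $d^THd-2\beta\cdot d$ over the admissible $d$. For a pattern $s$ with support $S$, let $d^s(\beta)$ equal $H_{SS}^{-1}\beta_S$ on $S$ and zero elsewhere. When $s=s(\beta)$, this vector is the minimizer, and the minimum is $-\beta\cdot d^s(\beta)$. So $F_t^q$ is a single quadratic on any interval where $s(b+vg)$ is constant.

The level sets of $s(\cdot)$ are semialgebraic and admit a finite smooth stratification [17]. Outside a set of codimension two, their boundaries are smooth hypersurfaces with a constant pattern on each side. Let $\Gamma$ be the part where the two patterns differ, with unit normal $\nu$ and area element $d\Sigma$. Almost surely, the line $b+vg$ avoids the exceptional set and crosses the hypersurfaces transversally. It suffices to count its crossings of $\Gamma$.

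*Step 1: The normal.* At $\beta\in\Gamma$, let $s$ and $s'$ be the two patterns. Put
$$X=\{m:s_m\ne s'_m\},\qquad C=\{m:s_m=s'_m\ne0\}.$$
We claim that, almost everywhere on $\Gamma$,
$$\operatorname{supp}\nu\subseteq C\cup X\quad\text{and}\quad(H\nu)_C=0 . \tag{7}$$

The minimum is continuous in $\beta$, so $\beta\cdot(d^s(\beta)-d^{s'}(\beta))$ vanishes along the hypersurface. Its gradient is $2(d^s(\beta)-d^{s'}(\beta))$. If this is nonzero, it is parallel to $\nu$, and (7) follows.

Otherwise the two minimizers coincide. Choose $m\in X$, say with $s_m\ne0$. The common value of their $m$th entries is a limit of numbers of sign $s_m$ and of numbers of sign $s'_m$, so it is zero. Thus $\beta$ lies in the hyperplane $d^s_m(\beta)=0$. The normal of this hyperplane is the $m$th column of $H_{SS}^{-1}$, which satisfies (7). A smooth hypersurface and a hyperplane have parallel normals almost everywhere on their intersection. There are finitely many such hyperplanes, so the claim holds.

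*Step 2: Comparison with coordinate directions.* For $m\in X$, let $\nu^{(m)}$ be the $m$th unit vector minus its $H$-orthogonal projection onto the vectors supported on $C$. By (7), $\nu=\sum_{m\in X}\nu_m\nu^{(m)}$. Moreover,
$$\|T\nu^{(m)}\|^2+\lambda\|\nu^{(m)}\|^2\le H_{mm}=m+\lambda .$$
The $m$th entry of $\nu^{(m)}$ is one, so $\|T\nu^{(m)}\|^2\le m$. Therefore $|g\cdot\nu^{(m)}|=|\mathbf 1\cdot T\nu^{(m)}|\le t$, and
$$|g\cdot\nu|\le t\sum_{m\in X}|\nu_m| . \tag{8}$$

*Step 3: Monotonicity.* Let $\Gamma_m$ be the part of $\Gamma$ where $m\in X$. If only $\beta_m$ increases, the optimal $d_m$ cannot decrease, as one sees by adding the two optimality inequalities. A line in the $m$th coordinate direction therefore crosses $\Gamma_m$ transversally at most twice.

Let $\rho$ be the density of $b$, or any translate of it. Projecting along that direction gives $\int_{\Gamma_m}|\nu_m|\rho\,d\Sigma\le2/\sigma$. By (8),
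$$\int_\Gamma|g\cdot\nu|\,\rho\,d\Sigma\le2t^2/\sigma . \tag{9}$$

*Step 4: Counting.* The map $(\beta,v)\mapsto\beta-vg$ on $\Gamma\times\mathbb R$ has Jacobian $|g\cdot\nu|$. By the area formula, the expected number of crossings with $|v|\le\|y\|_\infty$ is
$$\int_{\mathbb R}\int_\Gamma|g\cdot\nu|\,\rho_v(\beta-vg)\,d\Sigma(\beta)\,dv,$$
where $\rho_v(b)$ is the density of $b$ multiplied by $\Pr(\|y\|_\infty\ge|v|\mid b)$.

Put $\tau=\max(|v|-R,0)/\sigma$. The indicator of $\|y\|_\infty\ge|v|$ is at most $\sum_{n,\pm}\exp(\pm\tau w_n-\tau^2)$. Each term tilts the Gaussian law into $\exp(-\tau^2/2)$ times a translate of itself. Hence (9) bounds the inner integral by
$$(2t^2/\sigma)\min\{1,\ 2N\exp(-\tau^2/2)\}.$$
Integrating over $v$ gives $O\big(t^2(R/\sigma+\sqrt{\log N})\big)$. Summing over $N$ times and $O(|Q|)$ transitions gives the cost. ∎

At a fixed signal-to-noise ratio, smooth locally monotonic and smooth oligomodal LS regression thus cost $O(N^3\alpha\sqrt{\log N})$ and $O(N^3P\sqrt{\log N})$ in expectation. Up to the logarithm, these are the orders given in [1] for the unsmoothed problems under least absolute error.

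## V. THE WORST CASE

Unless $\mathrm P=\mathrm{NP}$, no algorithm solves (5) in polynomial bit complexity on all rational inputs.

**Theorem 4:** Problem (5), with rational $y$ and $\lambda$ given in binary, is NP-hard for each of the following constraints:

- local monotonicity of any fixed degree $\alpha\ge3$;
- piecewise monotonicity of any fixed degree $\alpha\ge4$;
- runlength at least $M$, for any fixed $M\ge2$;
- at most $P$ peaks, with $P$ part of the input.

*Proof:* The following form of Partition is NP-complete [18]. Given positive integers $u_1,\dots,u_n$, decide whether some $\varepsilon\in\{\pm1\}^n$ has $\sum\varepsilon_l=\sum\varepsilon_lu_l=0$.

Let $\ell=2\alpha+8$, where $\alpha$ is read as $M$ in the runlength case and as $3$ in the oligomodal case. Put
$$N=10^4n^4\ell^2,\qquad W=N\sum_lu_l,\qquad W_l=W+u_l .$$
The instance is positive exactly when $\sum\varepsilon_lW_l=0$ for some $\varepsilon$.

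*Step 1: A variance problem.* This step is in the spirit of Kubiak's hardness result for completion time variance [19]. For $1\le i\le2n$, let $\mu_i=3N/4+i\ell+\frac12$ and $\xi_i=\mu_i-N/2$. Define
$$a_{2l-1}=\frac{4W_l\,\xi_{2l}}{WN},\qquad a_{2l}=\frac{4W_l\,\xi_{2l-1}}{WN}.$$
Then $1\le a_i\le1+10n\ell/N$. For $\omega\in\{\pm1\}^{2n}$, let $X(t)=\sum_{i:\mu_i<t}a_i\omega_i$ and
$$V(\omega)=\min_\gamma\int_0^N(X(t)-\gamma)^2dt=\sum_{i,i'}a_ia_{i'}\omega_i\omega_{i'}G(\mu_i,\mu_{i'}).$$
Here $G$ is symmetric, with $G(\mu,\mu')=\mu(N-\mu')/N$ for $\mu\le\mu'$.

After its $i$th step, $X$ is within $\theta=1/(500n^2\ell)$ of $\omega_1+\dots+\omega_i$. Call $\omega$ *paired* if $\omega_{2l}=-\omega_{2l-1}$ for all $l$. For paired $\omega$, the choice $\gamma=0$ gives
$$V(\omega)\le n\ell(1+\theta)^2+N\theta^2\le n\ell+1 .$$

Suppose that $\omega$ is not paired and $V(\omega)\le n\ell+2$. Since $X=0$ on $[0,N/2]$, the best $\gamma$ has $|\gamma|\le1/(50n)$. All $n$ odd-indexed partial sums of $\omega$ have magnitude at least one, and some even-indexed one has magnitude at least two. Thus
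$$V(\omega)\ge\ell(n+4)\big(1-1/(40n)\big)^2>n\ell+2,$$
a contradiction. So $V$ is minimized only at paired vectors.

For these, put $\varepsilon_l=\omega_{2l-1}$. Since $a_{2l-1}\xi_{2l-1}=a_{2l}\xi_{2l}$, the sums of $a_i\omega_i\mu_i$ and of $a_i\omega_i(N-\mu_i)$ over the $l$th pair both equal $2\ell\varepsilon_lW_l/W$. The terms of $V$ within one pair do not depend on $\varepsilon$. Hence
$$V(\omega)=V_0+\delta\Big(\sum_l\varepsilon_lW_l\Big)^2,\qquad\delta=\frac{4\ell^2}{NW^2},$$
with $V_0$ computable in polynomial time. So $\min V=V_0$ for positive instances, and $\min V\ge V_0+\delta$ for negative ones.

*Step 2: Binary choices.* Let $K=3n$. Define $c\in\mathbb R^{N-1}$ by placing $a_i$ times the block below symmetrically about position $\mu_i$, with zeros elsewhere.

| Constraint | Block |
|---|---|
| Locally monotonic, or runlength | $(1,-1)$ |
| Piecewise monotonic | $(1,-K,K,-1)$ |
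| Oligomodal, with $P=2n$ | $(K,-1,1,-K)$ |

Call the entries $\pm a_i$ *marked*. Obtain $d^\omega$ from $c$ by setting the marked entry $-\omega_ia_i$ of each block to zero. Two facts hold.

(a) *Every $d^\omega$ is the difference sequence of a feasible vector.* In the first row of the table, nonzero differences are at least $\ell-1$ apart. In the second, cut each block at the middle one of its three nonzero differences, and also cut midway between blocks. Each piece is then long enough and has at most one nonzero difference. In the third row, there is exactly one peak per block.

(b) *If a feasible $d$ has the sign of $c$ at every unmarked nonzero entry, then each block has a marked position $m$ with $d_mc_m\le0$.* In the first row, a rise cannot be followed at once by a fall. In the second, four alternating signs force two cuts at distance at most two. In the third, every block contains a peak, and a block with four alternating signs would contain two.

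*Step 3: The input.* Let $\bar d$ be $c$ with all marked entries halved, and choose $\bar x$ with $\Delta\bar x=\bar d$. Set
$$\lambda=2N^5/\delta,\qquad y=\bar x+\lambda\Delta^Tc .$$
Up to a known constant, the objective of (5) is $\|x-\bar x\|^2+\lambda\|\Delta x-c\|^2$. Minimizing over a common shift of the samples leaves
$$\Psi(d)=(d-\bar d)^TG(d-\bar d)+\lambda\|d-c\|^2,\qquad d=\Delta x,$$
where $G$ now denotes the positive semidefinite matrix with entries $G(m,m')$.

In block $i$, the vector $d^\omega-\bar d$ has two entries equal to $a_i\omega_i/2$, placed symmetrically about $\mu_i$. Between distinct blocks, $G$ is affine in each argument. Within a block, the contribution does not depend on $\omega$. Hence
$$\Psi(d^\omega)=V(\omega)+V_1$$
for a computable constant $V_1$. Let $S=\sum a_i^2\le4n$. Then $\|d^\omega-c\|^2=S$, $\|d^\omega-\bar d\|^2\le N$, and $\|G\|\le N^2$.

Now let $d$ be feasible. If it lacks the sign of $c$ at an unmarked nonzero entry, then
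$$\Psi(d)\ge\lambda K^2\ge\lambda S+\lambda\ge\Psi(d^\omega)\quad\text{for every }\omega .$$
Otherwise, by (b), choose $\omega$ so that $d_mc_m\le0$ at each entry set to zero in $d^\omega$. Then $\|d-c\|^2\ge S+\|d-d^\omega\|^2$. By convexity of the first term of $\Psi$,
$$\Psi(d)\ge\Psi(d^\omega)-2N^{5/2}\|d-d^\omega\|+\lambda\|d-d^\omega\|^2\ge\Psi(d^\omega)-\delta/2 .$$

Together with (a), this shows that the optimum is at most $V_0+V_1$ for positive instances, and at least $V_0+V_1+\delta/2$ for negative ones. All numbers have polynomial length. ∎

The reduction uses an exponentially large $\lambda$. Theorem 3 is uniform in $\lambda$, so it applies to such weights as well.

## VI. CONCLUSION

Smoothness and equality constraints remove the local structure on which exact skeletonizable regression has relied. With a first-difference penalty of unrestricted weight, the four standard problems are weakly NP-hard. Gaussian noise restores tractability. For closed finite-state constraints, a penalty of fixed bandwidth, and a fixed number of integer equalities, exact DP has polynomial expected cost whenever the coefficients and the amplitudes relative to the noise are polynomially bounded.

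Several questions remain. We have not shown hardness for a fixed $\lambda$, and the exponent in Theorem 2 is probably far from the truth. The analysis does not cover nonnegativity constraints or least absolute error with a quadratic penalty.
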